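# The Trade-off Between Passes and Space for s-t Edge Connectivity in Graph Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a factor $n^{o(1)}$, the space needed to estimate $s$-$t$ edge connectivity (the maximum flow value) within $1\pm\epsilon$ in any constant number $p$ of passes over an undirected graph with polynomially bounded integer weights. The answer is $n\cdot\min\{n,\epsilon^{-2^p/(2^p-1)}\}$ bits. The exponent of $1/\epsilon$ is thus $2$ for one pass, where a cut sparsifier attains it, and then $4/3,8/7,16/15,\dots$ The upper bound is a randomized algorithm for dynamic streams that takes exponential time. The lower bound holds for randomized algorithms on insertion-only streams. For simple, unweighted graphs we arrange the hard instances in layers, as in the example with which Ahn, Guha and McGregor (APPROX 2013) separated edge connectivity from effective resistance. This shows that exact $s$-$t$ edge connectivity in such graphs needs $n^{3/2-o(1)}$ bits even with $o(\sqrt{\log n})$ passes, matching the two-pass algorithm of Kenneth-Mordoch and Krauthgamer.

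## 1 Introduction

This paper determines how much a streaming algorithm for edge connectivity gains from each additional pass. Let $G$ be an undirected graph on $n$ vertices with polynomially bounded integer weights, and let $\lambda$ be the value of its minimum $s$-$t$ cut. For $0<\epsilon\le1/2$ and $p\ge1$ put

$$D=\min\left\{n,\ \epsilon^{-2^p/(2^p-1)}\right\}.\tag{1}$$

We show that estimating $\lambda$ within $1\pm\epsilon$ in $p$ passes requires $nD\cdot2^{-O(p\sqrt{\log D})}$ bits (Theorem 1). If time is not restricted, $O(nD\operatorname{polylog}n)$ bits suffice (Theorem 3). The bounds agree up to $n^{o(1)}$ whenever $p=o(\sqrt{\log n})$.

For simple, unweighted graphs we prove the same lower bound with $D=\min\{\sqrt n,1/\epsilon\}$ (Theorem 2). Together with [18], this shows that computing $\lambda$ exactly in such graphs takes $n^{3/2\pm o(1)}$ bits for every $2\le p=o(\sqrt{\log n})$.

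**Edge Connectivity and Sparsification.** The standard way to estimate $\lambda$ in a stream is to build a cut sparsifier [7]. This takes one pass and $\tilde O(n/\epsilon^2)$ bits, even with deletions [2]. We know of no earlier algorithm that improves the exponent of $1/\epsilon$ for weighted graphs with a constant number of passes. The global minimum cut can be estimated in one pass with $\tilde O(n/\epsilon)$ bits [14, 20], but this relies on there being few near-minimum cuts, which fails for $s$-$t$ cuts.

Ahn, Guha and McGregor [3] compared edge connectivity with effective resistance, and used the former to obtain the first spectral sparsifiers in dynamic streams. For accurate estimation, connectivity turns out to be the harder quantity. Resistances can be estimated with $\tilde O(n/\epsilon)$ bits in one insertion-only pass [14]. With $p$ passes, preconditioned iteration with a spectral sparsifier [16] lowers the exponent of $1/\epsilon$ to $O(1/p)$. For connectivity the exponent exceeds $1$ for every fixed $p$.

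Exact minimum cuts need $\Omega(n^2)$ bits in one pass [28]. With large weights, $s$-$t$ cuts need $\Omega(n^2/p^5)$ bits in $p$ passes [4]; see [9] for algorithms with many passes. In simple graphs two passes help. The bound $\tilde O(n^{5/3})$ obtained from [25] was recently improved to $\tilde O(n^{3/2})$ [18], and we know of no earlier matching lower bound.

**Graph Streams.** We regard an edge of weight $w$ as $w$ parallel edges.

**Definition 1.** *A* dynamic stream *is a sequence of edge insertions and deletions defining a multigraph with $n^{O(1)}$ edges. Each edge has an $O(\log n)$-bit name, which is repeated if the edge is deleted. An algorithm* $\epsilon$-estimates $\lambda$ *if, with probability at least $2/3$, its output is within $\epsilon\lambda$ of $\lambda$.*

This covers weighted edges that are inserted and deleted together with their weights. Our lower bounds use no deletions, and they allow free random bits and unlimited computation. Throughout, $\tilde O$ hides factors $\operatorname{polylog}n$, and $\log$ has base two.

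**Techniques.** The lower bound builds on the permutation-hiding graphs of Chen et al. [11] and Assadi and Sundaresan [5]. There, a permutation hidden for $i-1$ passes selects data from a Ruzsa–Szemerédi graph, and the selected data define a permutation hidden for $i$ passes. We combine this recursion with a Hadamard encoding of bits in edge weights, an idea used for cut sketches in [13]. The encoding stores more bits per unit of flow, but produces paths of smaller capacity. Balancing these effects across the levels gives (1). We also prove a direct sum bound for instances placed in series, which lets many instances share one flow in a simple graph.

The algorithm counts most of each cut exactly, using a guess of the direction of flow on each edge, and samples only the rest. Sampling in residual graphs goes back to Karger and Levine [17]; see also [10]. The difficulty in a stream is to guess directions for edges that were never stored. We do this with the weighted majority method [19], at no cost in passes.

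## 2 Passes vs. Space: The Lower Bound

We build a network that behaves like a set of wires realizing a permutation, although $p$ passes reveal almost nothing about the permutation. Until the last step the networks are directed. A cut is a $0/1$ labelling $x$ with $x_s=1$ and $x_t=0$, and an arc $v\to v'$ costs its capacity if $x_v>x_{v'}$.

We need four standard facts.

1. For $K\ge2$ a power of two, the Beneš network [8] has $K$ inputs, $K$ outputs and at most $K\log K$ crossbars. Each crossbar passes two paths straight (setting $+1$) or exchanges them (setting $-1$). Every permutation is realized by some setting, and every path meets a crossbar.
2. For $\beta\le r$ and $r\ge2$ there is a bipartite graph on $r2^{O(\sqrt{\log r})}$ nodes whose edges are partitioned into $\beta$ induced matchings of size $r$ [26]. To obtain it, take a set $A\subseteq[r2^{O(\sqrt{\log r})}]$ of size $r$ with no three-term progression [6], and the matchings $\{(j+a,j+2a):a\in A\}$ for $j\in[\beta]$.
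3. For $u$ a power of two there is a matrix $F\in\{\pm1\}^{u\times u}$ with $FF^T=uI$.
4. For $\phi:\{\pm1\}^a\to\mathbb R$ and $0\le\rho\le1$, hypercontractivity [21] gives $\sum_S\rho^{|S|}\hat\phi(S)^2\le\|\phi\|_{1+\rho}^2$. The norm is taken under the uniform distribution.

**The Networks.** Fix powers of two $d\ge u_1\ge\dots\ge u_p\ge1$, with $d\ge2$. For $0\le i\le p$ and each permutation $\pi$ of $[K_i]$, we define a random network $\mathcal N_i(\pi)$ with $K_i$ inputs and $K_i$ outputs, called its *ports*. It will simulate a *wire*, that is, an arc of capacity $\gamma_i$, from each input $k$ to output $\pi(k)$. We set $K_p=d$ and $\gamma_p=2u_1$. The other $K_i$ and $\gamma_i$ are defined below.

The network $\mathcal N_0(\pi)$ has additional vertices $k',k''$ for $k\in[K_0]$. It consists of the paths

$$\text{input }k\to k'\to\pi(k)''\to\text{output }\pi(k),$$

with all capacities $\gamma_0$.

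For $i\ge1$ write $u=u_i$ and $\beta=\beta_i=d/u$. Let $\ell$ be the number of crossbars in the Beneš network with $K_i$ inputs, and let $m$ be the least power of two with $m\ge8K_i\log K_i$. Put

$$g=\log m,\qquad a=gm,\qquad r=a/u,$$

$$W=W_i=\min\left\{u,\left\lceil\sqrt{2u\ln(4da)}\right\rceil\right\},\qquad\gamma_{i-1}=4W\gamma_i.$$

Since $a\ge m\ge d$, we have $r\ge\beta$. Let $\Gamma$ be the graph of Fact 2. We measure capacities at this level in units of $\gamma_i/(2u)$, which is an integer. Thus $\gamma_i$ is $2u$ units and $\gamma_{i-1}$ is $8uW$ units. The network $\mathcal N_i(\pi)$ has three parts.

1. *The fixed part.*
   - Each left node of $\Gamma$ has $2u$ vertices $(c,\zeta)\in[u]\times\{\pm1\}$, called *probes*.
   - Each right node has $u$ *switches*. A switch has entries $I_0,I_1$ and exits $O_0,O_1$. For each $\mu,\nu\in\{0,1\}$ it also has vertices $v_{\mu\nu},v'_{\mu\nu}$ and three arcs of capacity $2u$:
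   $$I_\mu\to v'_{\mu\nu},\qquad v_{\mu\nu}\to v'_{\mu\nu},\qquad v_{\mu\nu}\to O_\nu.$$
   - There are $a$ *feeders*, each with an arc of capacity $8uW$ from $s$.
   - There are $4g\ell$ *low drains*, each with an arc of capacity $uW-u$ to $t$, and $4g\ell$ *high drains*, each with an arc of capacity $uW+u$ to $t$.

2. *The data.* The data $X$ consist of a matrix $X^e\in\{\pm1\}^{u\times u}$ for each edge $e$ of $\Gamma$, which is $\beta ru^2=da$ bits in all. Let $Z^e=X^eF$. We draw $X$ uniformly, subject to all entries of all $Z^e$ lying in $[-W,W]$. By Hoeffding's inequality, at least half of all choices qualify.

   For each $e$, we join each probe $(c,\zeta)$ at its left end to each switch $b\in[u]$ at its right end. The arcs to $v_{\mu\nu}$ and $v'_{\mu\nu}$ have capacities, respectively,
   $$W+(-1)^{\mu+\nu}\zeta Z^e_{bc}\qquad\text{and}\qquad W-(-1)^{\mu+\nu}\zeta Z^e_{bc}.$$

3. *The wiring.* One of the $\beta$ matchings, say $M$, and an index $h\in[u]$ determine a string $(X^e_{bh})_{e\in M,b\in[u]}$ of $a$ bits. Each of these bits belongs to a different switch. The $d$ such strings partition $X$. We split each string into $g$ parts of length $m$.

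   A *selector* $\sigma$ consists of $M$, $h$, and a sequence of $\ell$ distinct positions in each part. Draw $\sigma$ uniformly and independently of $X$. For $k\in[\ell]$, let $z_k=z_k(X,\sigma)$ be the product, over the $g$ parts, of the $k$th selected bit. Let $y\in\{\pm1\}^\ell$ be a fixed Beneš setting for $\pi$, and define the *pad* $w$ by $w_k=y_kz_k$. The pair $R=(\sigma,w)$ specifies the following wires of capacity $\gamma_{i-1}$.
   - At each left end of $M$, each probe $(c,F_{hc})$ receives a wire from its own feeder.
   - In each of the $g\ell$ selected switches, each $v_{\mu\nu}$ is wired to its own low drain and each $v'_{\mu\nu}$ to its own high drain.
   - The ports and the selected switches are wired as the Beneš network. Crossbar $k$ is replaced by the $g$ switches that define $z_k$, in series. The two wires leaving this series are exchanged if $w_k=-1$.

We do not insert these wires directly. Their possible tails are the inputs, feeders, exits and vertices $v_{\mu\nu},v'_{\mu\nu}$. Their possible heads are the outputs, probes, drains and entries. Let $K_{i-1}$ be the least power of two that is at least the total number of possible tails and heads. Add dummy vertices until there are $K_{i-1}$ of each.

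Extend the wiring, by a fixed rule, to a permutation $\omega(R)$ in which every added wire has a dummy end. Finally, attach a network $\mathcal N_{i-1}(\omega(R))$, drawn with fresh randomness, whose inputs are the tails and whose outputs are the heads.

The resulting network has $4K_0$ vertices besides $s$ and $t$, and any two vertices are joined by at most one arc. The arcs at $s$ and $t$ are fixed. So are the total in-capacity and out-capacity of every vertex, because each edge of $\Gamma$ contributes $8uW$ units to a probe and $2uW$ units to a vertex $v_{\mu\nu}$ or $v'_{\mu\nu}$.

**Lemma 1.** *There is a number $C_i$, independent of $\pi$ and of all random choices, such that for every labelling of the ports, the cheapest cut of $\mathcal N_i(\pi)$ extending it costs*

$$C_i+\gamma_i\cdot\left|\{k:x_{\mathrm{input}\ k}>x_{\mathrm{output}\ \pi(k)}\}\right|.$$

*Proof.* For $i=0$ take $C_0=0$. For $i\ge1$, induction lets us replace $\mathcal N_{i-1}(\omega(R))$ by its wires, at the fixed cost $C_{i-1}$.

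A wire with a dummy end can be made free, so we delete it. A probe without a feeder has only outgoing arcs, so we label it $0$ and delete it. No arc leaves an unselected switch, so we label all its vertices $1$ and delete them.

Since $M$ is induced, all remaining data arcs belong to edges of $M$. A remaining probe therefore has out-capacity at most $8uW$, which is the capacity of its path from $s$. Labelling it and its feeder $1$ never increases the cost, so we merge both with $s$.

Consider a selected switch $b$ at the right end of $e\in M$. Fix $\mu,\nu$, and write $v=v_{\mu\nu}$, $v'=v'_{\mu\nu}$ and $\tau=(-1)^{\mu+\nu}X^e_{bh}$. Since

$$\sum_cZ^e_{bc}F_{hc}=(X^eFF^T)_{bh}=uX^e_{bh},$$

the capacities from $s$ to $v$ and $v'$ are $uW+u\tau$ and $uW-u\tau$. Their capacities to $t$, through the drains, are $uW-u$ and $uW+u$.

If $\tau=-1$, these four connections cost $2uW$ under every labelling. The choice $x_v=0$, $x_{v'}=1$ makes the three arcs of capacity $2u$ free.

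If $\tau=1$, the total cost is $2uW-2u$ plus $2u$ times

$$(1-x_v)+x_{v'}+[x_v>x_{v'}]+[x_{I_\mu}>x_{v'}]+[x_v>x_{O_\nu}].$$

For $(x_v,x_{v'})=(0,0),(1,1),(1,0),(0,1)$, this expression equals $1+x_{I_\mu}$, $2-x_{O_\nu}$, $2+x_{I_\mu}-x_{O_\nu}$ and $2$, respectively. Its minimum is $1+[x_{I_\mu}>x_{O_\nu}]$.

Up to the constant $2uW$, the pair $v,v'$ thus acts as an arc $I_\mu\to O_\nu$ of capacity $2u$ if $\tau=1$, and as no arc otherwise. So the switch is a crossbar with setting $X^e_{bh}$, and the $k$th series has setting $z_kw_k=y_k$. What remains is a set of vertex-disjoint paths realizing $\pi$, each with bottleneck $2u$ units, which is $\gamma_i$. □

Write $\operatorname{dist}$ for total variation distance and $H$ for entropy. The next lemma is an entropy form of the hidden hypermatching bound of Verbin and Yu [27]. We include the proof because $g$ is not constant.

**Lemma 2.** *Let $Y\in\{\pm1\}^{a}$ be random with $H(Y)\ge(1-\theta)a$. Select positions as above, independently of $Y$, and let $z\in\{\pm1\}^\ell$ be the products. On average over the positions, the distance of $z$ from uniform is at most $16\theta+17/\sqrt m$.*

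*Proof.* Let $\psi(y)=2^a\,\mathbb P[Y=y]$. Obtain $\phi$ from $\psi$ by setting all values above $2^{a/16}$ to zero, and let $\xi$ be the probability discarded. We have $\mathbb E\log\psi(Y)\le\theta a$, and the negative values of $\log\psi(Y)$ contribute at least $-1$. Hence $\xi\le16\theta+16/a$.

For $J\subseteq[\ell]$, let $S_J$ be the set of positions used by $\prod_{k\in J}z_k$. By Cauchy–Schwarz and Parseval, the distance for fixed positions is at most

$$\xi+\frac12\Big(\sum_{J\ne\emptyset}\hat\phi(S_J)^2\Big)^{1/2}.$$

If $|J|=j$, then $S_J$ is uniform among $\binom mj^g$ sets of size $jg$. Apply Fact 4 with $\rho=8j/m\le1$, noting that $\|\phi\|_{1+\rho}^2\le2^{\rho a/8}=2^{jg}$. This gives

$$\mathbb E\sum_{J\ne\emptyset}\hat\phi(S_J)^2\le\sum_{j=1}^{\ell}m^j\Big(\frac jm\Big)^{jg}\Big(\frac m{8j}\Big)^{jg}2^{jg}=\sum_{j=1}^\ell(m4^{-g})^j\le\frac2m.$$

Jensen's inequality completes the proof. □

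Now take $B$ independent networks $\mathcal N_i(\pi_1),\dots,\mathcal N_i(\pi_B)$, called *blocks*. For $1\le k\le i$, player $P_k$ holds the level-$k$ data of all blocks. Player $P_0$ holds the level-$0$ permutations. In one *round*, the players write on a common blackboard in the order $P_i,\dots,P_0$. Let $\Pi(\boldsymbol\pi)$ be the transcript when the permutations are $\boldsymbol\pi=(\pi_1,\dots,\pi_B)$.

**Lemma 3.** *Consider a deterministic $i$-round protocol with at most $2^C$ possible transcripts. Let $\boldsymbol\pi,\boldsymbol\pi'$ be any two tuples, and let $\boldsymbol\pi^{(j)}$ be $\boldsymbol\pi$ with its $j$th entry taken from $\boldsymbol\pi'$. Then*

$$\frac1B\sum_{j=1}^B\operatorname{dist}\big(\Pi(\boldsymbol\pi),\Pi(\boldsymbol\pi^{(j)})\big)\le\eta_i:=33(3^i-1)\Big(\frac1{\sqrt d}+\frac C{Bd^2}\Big).$$

*Proof.* For $i=0$ the transcript is empty. Let $i\ge1$. Write $X=(X_j)$, $\sigma=(\sigma_j)$ and $R=(R_j)$ for the level-$i$ variables of the blocks under $\boldsymbol\pi$. Let $R^{(j)}$ be the corresponding tuple under $\boldsymbol\pi^{(j)}$, with the same $X$ and $\sigma$. It differs from $R$ only in the $j$th pad. Let $\Lambda$ and $\Lambda^{(j)}$ be the transcripts in these two experiments, up to and including the message of $P_i$ in round $i$.

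Let $E$ denote the inputs of $P_{i-1},\dots,P_0$. The pairs $(X,E)$ that produce a given partial transcript form a product set. Given $(X,R)$, the law of $E$ depends only on $R$. Hence, given $(X,R,\Lambda)$, it depends only on $(R,\Lambda)$, by a rule that does not involve $\boldsymbol\pi$. The rest of the transcript is a function of $E$ and $\Lambda$. It therefore suffices to bound the distance between $(R,\Lambda)$ and $(R^{(j)},\Lambda^{(j)})$.

Let $\tilde\sigma$ be an independent copy of $\sigma$. Let $\tilde\Lambda^{(j)}$ be the partial transcript under $\boldsymbol\pi$ when block $j$ uses the selector $\tilde\sigma_j$ and the corresponding pad. The distance we need is at most

$$\begin{aligned}
&\operatorname{dist}\big((R,\Lambda),(R,\tilde\Lambda^{(j)})\big)\\
{}+{}&\operatorname{dist}\big((R,\tilde\Lambda^{(j)}),(R^{(j)},\tilde\Lambda^{(j)})\big)\\
{}+{}&\operatorname{dist}\big((R^{(j)},\tilde\Lambda^{(j)}),(R^{(j)},\Lambda^{(j)})\big).
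\end{aligned}\tag{2}$$

Fix $X,\sigma,\tilde\sigma$. The other players can now simulate $P_i$, so the partial transcript is determined by an $(i-1)$-round protocol on networks of level $i-1$. Both $\Lambda^{(j)}$ and $\tilde\Lambda^{(j)}$ arise by changing only the $j$th entry of $(\omega(R_1),\dots,\omega(R_B))$. By induction, each is within $\eta_{i-1}$ of $\Lambda$ on average over $j$. So the first and third terms of (2) together average at most $3\eta_{i-1}$.

For the middle term, let $R_{-j}$ be $R$ without its $j$th entry. The triple $(X_j,R_{-j},\tilde\Lambda^{(j)})$ is independent of $\sigma_j$ and has the same law as $(X_j,R_{-j},\Lambda)$. Define $\theta_j$ by

$$H(X_j\mid R_{-j},\Lambda)=(1-\theta_j)da.$$

By subadditivity, the $d$ strings of $X_j$ have average conditional entropy at least $(1-\theta_j)a$. The two pads being compared are coordinatewise products of $z(X_j,\sigma_j)$ with fixed strings. Apply Lemma 2 for each value of $(R_{-j},\tilde\Lambda^{(j)})$ and each string, and average. The middle term is at most $32\theta_j+34/\sqrt d$.

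Finally, $X$ is independent of $\sigma$, and the pads have $B\ell$ bits. Therefore

$$\sum_jH(X_j\mid R_{-j},\Lambda)\ge H(X\mid R,\Lambda)\ge B(da-1)-B\ell-C.$$

As $a\ge\max\{\ell+1,d\}$, the average of the $\theta_j$ is at most $1/d+C/(Bd^2)$. Thus (2) averages at most $3\eta_{i-1}+66(d^{-1/2}+C/(Bd^2))=\eta_i$. □

**Theorem 1.** *Let $0<\epsilon\le1/2$, let $p\ge1$, and let $D$ be as in (1). Any $p$-pass algorithm that $\epsilon$-estimates $\lambda$ on insertion-only streams of $n$-vertex undirected multigraphs with polynomially many edges uses at least $nD\cdot2^{-O(p\sqrt{\log D})}$ bits. The implied constant is absolute.*

*Proof.* Joining $s$ to one vertex set and $t$ to another gives $\lambda>0$ exactly when the sets meet. Set disjointness [24] therefore gives a bound of $\Omega(n/p)$. For any fixed $c_1>0$, this proves the theorem when $p>c_1\sqrt{\log D}$.

Otherwise, let $d$ be the largest power of two not exceeding $D2^{-c_2p\sqrt{\log D}}$. We take $c_2$ to be a large constant and then $c_1$ to be small. Then $d\ge\sqrt D$ and $33\cdot3^p/\sqrt d\le1/6$. Below, $Q$ stands for factors $2^{O(p\sqrt{\log d})}$ whose constants do not depend on $c_2$. The construction gives $K_{i-1}\le K_i2^{O(\sqrt{\log K_i})}$. By downward induction, all $K_i\le dQ\le d^2$.

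*One block.* Take $\mathcal N_p(\pi)$ and, for $k\le d/2$, add arcs of capacity $\gamma_p$ from $s$ to input $k$ and from output $k$ to $t$. By Lemma 1, the minimum cut is $C_p+d\gamma_p/2$ if $\pi$ is the identity. It is $C_p$ if $\pi$ exchanges the two halves of $[d]$. Call such blocks *high* and *low*.

We make the block undirected by a standard transformation (cf. [22]). An arc of capacity $c$ at $s$ or $t$ becomes $2c$ parallel edges. Any other arc $v\to v'$ of capacity $c$ becomes $c$ copies of each of $\{v,v'\}$, $\{v,t\}$ and $\{s,v'\}$, which together cost $c+2c[x_v>x_{v'}]$. Since the total capacity is fixed, high and low blocks now have fixed connectivities $V$ and $V-d\gamma_p$. The edges at $s$ and $t$ are fixed, and every other edge is known to at least one player.

The data arcs of level $i$ have total capacity $2\beta_ia\gamma_{i-1}$, and its fixed arcs have total capacity $O(K_{i-1}\gamma_{i-1})$. Level $0$ contributes $3K_0\gamma_0$. Hence

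$$\frac V{d\gamma_p}\le Q\max_i\frac{\beta_i\gamma_{i-1}}{\gamma_p}=Q\max_i\frac d{u_i}\prod_{j=i}^p4W_j\le Q\max_i\frac d{u_i}\prod_{j=i}^p\sqrt{u_j}.\tag{3}$$

Choose $u_i$ to be the least power of two that is at least $d^{2^{1-i}}$. Since $\sum_{j=i}^p2^{-j}=2^{1-i}-2^{-p}$, the right side of (3) is at most $Qd^{1-2^{-p}}$. Also $\epsilon\le D^{-(1-2^{-p})}$. For large $c_2$ we get $2\epsilon V<d\gamma_p$, so an $\epsilon$-estimate distinguishes the two values.

*Many blocks.* A block has at most $dQ\le n$ vertices. Place $B\ge n/(dQ)$ blocks in series, identifying the sink of each with the source of the next, and pad with isolated vertices. The connectivity between the two ends is the least connectivity of a block.

The algorithm thus distinguishes, with advantage $1/3$, the case where all blocks are high from the case where one uniformly random block is low. Fix its random bits so as to keep this advantage. Present the edges in the order $P_p,\dots,P_0$, giving the fixed edges to $P_0$. If the algorithm uses $S$ bits, writing down its state after each player gives a $p$-round protocol with $C=p(p+1)S$. Lemma 3 yields $1/3\le\eta_p$, and so

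$$S\ge\frac{Bd^2}{198\cdot3^p\,p(p+1)}\ge\frac{nd}Q\ge nD\cdot2^{-O(p\sqrt{\log D})}.\qquad\square$$

### 2.1 Simple Graphs

A simple graph has $\lambda<n$, and subdividing parallel edges would add too many vertices. We instead follow the shape of the tight example in [3, Section 2.1], where about $n/\sqrt\lambda$ layers of width about $\sqrt\lambda$ carry the same flow. Each of our layers holds one block.

**Theorem 2.** *Let $0<\epsilon\le1/2$, let $p\ge1$, and let $D=\min\{\sqrt n,1/\epsilon\}$. Any $p$-pass algorithm that $\epsilon$-estimates $\lambda$ on insertion-only streams of $n$-vertex simple, unweighted, undirected graphs uses at least $nD\cdot2^{-O(p\sqrt{\log D})}$ bits.*

*Proof.* Handle large $p$ and choose $d$ as in Theorem 1, but set all $u_i=1$. Then $W_i=1$, and every capacity is at most $\gamma_0=2\cdot4^p$. By (3), $V/(d\gamma_p)\le dQ$, so an $\epsilon$-estimate again distinguishes high from low.

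Put $N=4K_0\gamma_0$. For large $c_2$ we have $N\le dQ\le\sqrt n/5$. In an undirected block, two vertices other than $s,t$ are joined by at most $\gamma_0$ edges. Each such vertex has at most $3N$ edges to $s$ and at most $3N$ edges to $t$. We remove parallel edges in two steps.

First, replace each vertex other than $s,t$ by $\gamma_0$ copies, giving $N$ vertices in all. Each copy inherits the edges to $s$ and $t$. Replace $c$ parallel edges between two such vertices by a fixed simple $c$-regular bipartite graph between their copies. This multiplies the connectivity by exactly $\gamma_0$, because a cut lifts to the copies and a flow can be spread evenly over them.

Second, place $B=\lfloor n/(10N)\rfloor$ blocks in series. At each end add a link consisting of $3N^2$ internally disjoint paths of length two, leading to the final $s$ or $t$. These links do not change the connectivity, since that of a block is at most $3N^2$.

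Replace each of the $B+1$ junction vertices by a clique on $4N$ vertices. On each side of a junction, list its at most $3N^2$ edges, grouped by their other endpoint, and assign them cyclically to the clique vertices. The graph is now simple, and each clique vertex has at most $2N$ edges leaving its clique.

Suppose a cut splits a clique, and let $U$ be the smaller part. Moving $U$ across removes at least $2N|U|$ edges from the cut and adds at most $2N|U|$. Hence some minimum cut splits no clique, and the connectivity is unchanged.

The graph has $5NB+4N+6N^2+2\le n$ vertices. All edges at the cliques and in the end links are fixed, so the players can still generate the stream. As before, Lemma 3 gives $S\ge Bd^2/Q\ge nd/Q$. □

**Corollary 1.** *For $2\le p=o(\sqrt{\log n})$, the randomized $p$-pass space complexity of exact $s$-$t$ edge connectivity in simple, unweighted graphs is $n^{3/2\pm o(1)}$, for both insertion-only and dynamic streams.*

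*Proof.* For the lower bound, take $\epsilon=n^{-1/2}$ in Theorem 2. For the upper bound, Kenneth-Mordoch and Krauthgamer [18, Theorem 1.7] compute the minimum cut values of all pairs, with high probability, in two passes over a dynamic stream using $\tilde O(n^{3/2})$ bits. □

## 3 A Matching Algorithm

In this section $c(S)$ is the number of edges of $G$ with exactly one end in $S$, and a *cut* is a set $S$ with $s\in S$ and $t\notin S$. We use three known results.

1. One pass over a dynamic stream and $\tilde O(n)$ bits give, with high probability, a weighted graph $H$ with $c(S)\le c_H(S)\le2c(S)$ for all vertex sets $S$ [2, 12].
2. One pass and $\tilde O(kn)$ bits give, with high probability, a *$k$-skeleton* of a dynamic multigraph [1, 2]. This is a subgraph with $O(kn)$ edges that keeps at least $\min\{k,c(S)\}$ edges leaving each set $S$.
3. Every weighted graph $H$ has a capacitated tree $T$, with the vertices of $H$ as leaves and at most $2n$ edges, such that $c_H(S)\le c_T(S)\le O(\log^3n)\,c_H(S)$ for all $S$ [23]. Here $c_T(S)$ is the least capacity needed to separate $S$ from the other leaves.

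Fix $H$ and $T$, so that $c\le c_T\le\alpha c$ with $\alpha=O(\log^3n)$. Let $\lambda_H\in[\lambda,2\lambda]$ be the minimum $s$-$t$ cut value in $H$. If it is zero we are done. Otherwise, let $\mathcal C_0$ be the family of cuts with $c_H(S)\le2\lambda_H$. It contains every minimum cut of $G$, and its members have $c(S)\le4\lambda$.

Write each pair of vertices as $e=(v,v')$ in a fixed order, and let $\chi_e(S)=\mathbf 1_S(v)-\mathbf 1_S(v')$. A *guess* assigns a number $f_e\in[-1,1]$ to every pair. For any guess,

$$c(S)=\sum_{e\in E(G)}f_e\chi_e(S)+\sum_{e\in E(G)}h_e(S),\qquad h_e(S)=|\chi_e(S)|-f_e\chi_e(S)\in[0,2].\tag{4}$$

The first sum equals $\sum_{v\in S}b_v$, where $b_v$ is the net outflow of $f$ at $v$ along the edges of $G$. So $n$ counters determine it exactly for every $S$. We call the second sum the *residual*. The algorithm alternates two steps.

1. *Estimating Cuts:* A guess with small residuals gives accurate estimates, which let us shrink the family of candidate cuts.
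2. *Learning Directions:* A family of nearly minimum cuts gives a new guess with smaller residuals.

Both steps use samples, analyzed one connectivity class at a time as in [15]. A pair has *class* $k\in\{1,2,4,\dots\}$ if the least capacity on its path in $T$ lies in $[k,2k)$. Its endpoints are then separated by fewer than $2k$ edges of $G$. Every edge of $G$ has a class, and there are $L=O(\log n)$ classes.

Given a power of two $\Delta$, a *sample* contains each edge of class $k$ independently with probability $q_k=\min\{1,\Delta/k\}$. The *$k$-pattern* of $S$ is the vector of values $\chi_e(S)$ over all pairs of class $k$. Put $A=4\alpha(\ln(4n+1)+10\ln n)$.

**Lemma 4.** *If $k>4\alpha\lambda$, every cut in $\mathcal C_0$ has $k$-pattern zero. Otherwise the cuts in $\mathcal C_0$ have at most $n^{-10}e^{A\lambda/k}$ distinct $k$-patterns.*

*Proof.* Extend $\mathbf 1_S$ to a $0/1$ labelling of $T$ that cuts capacity $c_T(S)\le4\alpha\lambda$. It cuts at most $4\alpha\lambda/k$ tree edges of capacity at least $k$. For a pair of class $k$, the value $\chi_e(S)$ is the sum of the label differences along a path of such edges. Hence the cut edges of capacity at least $k$, with their signs, determine the pattern. This leaves at most $(4n+1)^{4\alpha\lambda/k}$ possibilities, and only the zero pattern if $k>4\alpha\lambda$. □

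We may therefore ignore classes above $4\alpha\lambda$. Given a guess and a sample, define $\hat c(S)$ by keeping the first sum in (4) and replacing the second by the sum of $h_e(S)/q_k$ over the sampled edges.

**Lemma 5.** *Fix a guess and a family $\mathcal C\subseteq\mathcal C_0$. Suppose that for every $S\in\mathcal C$, each class $k>\Delta$ contributes at most $\rho\lambda$ to the residual. Then, with high probability over the sample, every $S\in\mathcal C$ satisfies*

$$|\hat c(S)-c(S)|\le2L\lambda\left(\sqrt{\rho A/\Delta}+A/\Delta\right).$$

*Proof.* Classes $k\le\Delta$ cause no error. For $k>\Delta$, the estimate for class $k$ depends on $S$ only through its $k$-pattern. It is a sum of independent terms in $[0,2k/\Delta]$, with total variance at most $2\rho\lambda k/\Delta$. By Bernstein's inequality, its error exceeds $2\lambda\sqrt{\rho A/\Delta}+2\lambda A/\Delta$ with probability at most $2e^{-A\lambda/k}$. Take a union bound using Lemma 4, and sum over the classes. □

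The next lemma is the main step. Its conclusion concerns all edges of $G$, although the guess is computed from a sample.

**Lemma 6.** *Fix a nonempty family $\mathcal C\subseteq\mathcal C_0$ whose members satisfy $c(S)\le(1+\delta)\lambda$. From $\mathcal C$ and a sample one can compute a guess such that, with high probability, each class $k>\Delta$ contributes at most $8(\delta+A/\Delta)\lambda$ to the residual of every $S\in\mathcal C$.*

*Proof.* Set $f_e=0$ outside the classes $k>\Delta$. Fix one such class, let $q=q_k$, and let $\mathcal P$ be the set of $k$-patterns of $\mathcal C$. A direction $o\in\{\pm1\}$ for a pair $e$ *opposes* $P\in\mathcal P$ if $oP_e=-1$.

For the analysis, direct $\lambda$ edge-disjoint paths from $s$ to $t$, and direct the other edges of $G$ arbitrarily. At least $\lambda$ edges point out of every cut. So in this *reference orientation*, at most $\delta\lambda$ edges oppose any $P\in\mathcal P$.

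Let $J=n^{O(1)}$ be an upper bound on the number of edges. We form $J$ batches, so that each class-$k$ edge of $G$ lies in each batch independently with probability $q/J$. This can be done from the sample, because an edge lies in some batch with probability $q'\le q$. We keep each sampled edge with probability $q'/q$ and draw its set of batches conditioned on being nonempty.

Process the batches in order, starting with weight $1$ on every pattern. At step $j$, define a rule $o_j$ on *all* pairs of class $k$: it chooses the direction that opposes the smaller total weight of patterns, with ties going to $+1$. Then, for each edge $e$ of batch $j$, double the weight of every pattern opposed by $o_j(e)$. The guess is

$$f_e=\frac1J\sum_{j=1}^Jo_j(e).$$

Let $w_j(P)$ be the weight of $P$ after step $j$, and let $\Phi_j=\sum_Pw_j(P)$. Let $m_j(P)$ be the number of class-$k$ edges of $G$ on which $o_j$ opposes $P$. Both $o_j$ and $m_j$ are determined by the earlier batches. Comparing $o_j$ with the reference orientation, one edge at a time, gives

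$$\sum_Pw_{j-1}(P)\,m_j(P)\le\delta\lambda\,\Phi_{j-1}.$$

Since $qm_j(P)/J\le1$, it follows that

$$\mathbb E[\Phi_j\mid\text{earlier batches}]=\sum_Pw_{j-1}(P)\Big(1+\frac qJ\Big)^{m_j(P)}\le\Big(1+\frac{2q\delta\lambda}J\Big)\Phi_{j-1}.$$

Thus $\mathbb E\Phi_J\le|\mathcal P|e^{2q\delta\lambda}$. By Markov's inequality and Lemma 4, with probability at least $1-n^{-10}$,

$$\ln w_J(P)\le2q\delta\lambda+A\lambda/k\qquad\text{for all }P\in\mathcal P.\tag{5}$$

In the other direction, the conditional expectation of $w_{j-1}(P)/w_j(P)$ is $(1-q/(2J))^{m_j(P)}\le e^{-qm_j(P)/(2J)}$. Writing $\bar m(P)=\frac1J\sum_jm_j(P)$, we get

$$\mathbb E\big[e^{q\bar m(P)/2}/w_J(P)\big]\le1.$$

By Markov's inequality and a union bound over $\mathcal P$, with probability at least $1-n^{-10}$,

$$q\bar m(P)/2\le\ln w_J(P)+A\lambda/k\qquad\text{for all }P\in\mathcal P.\tag{6}$$

As $qk=\Delta$, (5) and (6) give $\bar m(P)\le4(\delta+A/\Delta)\lambda$. Class $k$ contributes exactly $2\bar m(P)$ to the residual of a cut with pattern $P$. □

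### 3.1 Implementation in a Dynamic Stream

Let $d=\epsilon^{-2^p/(2^p-1)}$ and $\delta_i=d^{-(1-2^{-i})}$. Then $\delta_0=1$, $\delta_p=\epsilon$, and

$$\delta_i=\sqrt{\delta_{i-1}/d}\ge1/d.$$

Let $\Delta$ be the least power of two that is at least $10^4L^2Ad$. Start with the guess $f=0$, and do the following for $i=1,\dots,p$.

1. During pass $i$:
   - If $i=1$, construct $H$.
   - Maintain the counters $b_v$ for the current guess.
   - For each $k$, retain every edge of $G$ independently with probability $q_k$, and construct a $4\Delta$-skeleton of the retained graph. Do this twice, independently.
2. After pass $i$:
   - If $i=1$, compute $T$ and $\lambda_H$. These define the classes and $\mathcal C_0$.
   - From the skeletons for each $k$, keep the edges of class $k$. This gives two samples.
   - Use the first sample and the counters to define $\hat c_i$. Set
   $$\hat\lambda_i=\min_{S\in\mathcal C_{i-1}}\hat c_i(S),\qquad\mathcal C_i=\{S\in\mathcal C_{i-1}:\hat c_i(S)\le\hat\lambda_i+\delta_i\lambda_H/5\}.$$
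   - Apply Lemma 6 to $\mathcal C_i$ and the second sample to obtain the next guess.

The output is $\hat\lambda_p$ and any member of $\mathcal C_p$.

Recovering samples from skeletons is the method of [3, Lemma 3]. An edge of class $k$ lies in an edge cut of size less than $2k$. With high probability at most $4\Delta$ edges of that cut are retained, and then the skeleton contains all of them. Hence we recover exactly the intended samples.

**Theorem 3.** *Let $0<\epsilon\le1/2$, let $p\ge1$, and let $D$ be as in (1). There is an algorithm that makes at most $p$ passes over a dynamic stream, uses $\tilde O(nD)$ bits and exponential time, and with high probability returns an estimate within $\epsilon\lambda$ of $\lambda$ and an $s$-$t$ cut of value at most $(1+\epsilon)\lambda$.*

*Proof.* If $d>n$, store the multiplicity of every pair. Otherwise $1/\epsilon\le n$. We may then assume $p=O(\log\log n)$, since $d\le2/\epsilon$ once $2^p-1\ge\log(1/\epsilon)$.

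We show by induction that, for $i\ge1$, the family $\mathcal C_i$ contains every minimum cut and its members satisfy $c(S)\le(1+\delta_i)\lambda$. In pass $i$, Lemma 5 applies to $\mathcal C_{i-1}$ with $\rho=16\delta_{i-1}$. For $i=1$ this holds because $f=0$ and $c(S)\le4\lambda$. For $i>1$ it follows from Lemma 6, because $A/\Delta\le1/d\le\delta_{i-1}$. Each lemma is applied to a sample that is independent of its other inputs. Hence every $S\in\mathcal C_{i-1}$ satisfies

$$|\hat c_i(S)-c(S)|\le2L\lambda\left(\frac{4\delta_i}{100L}+\frac1{10^4L^2d}\right)\le\frac{\delta_i\lambda}{10}.$$

It follows that $|\hat\lambda_i-\lambda|\le\delta_i\lambda/10$. A minimum cut has $\hat c_i(S)\le\hat\lambda_i+\delta_i\lambda/5$, so it survives. Since $\lambda_H\le2\lambda$, any surviving cut has

$$c(S)\le\lambda+\delta_i\lambda\left(\tfrac1{10}+\tfrac25+\tfrac1{10}\right)\le(1+\delta_i)\lambda.$$

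This completes the induction and proves correctness.

Each pass stores $\tilde O(n\Delta)$ bits. The families $\mathcal C_i$ are never listed, since membership can be tested from $H$ and the stored samples, counters and thresholds. To store a guess, we keep its batches and the direction given to each edge in each batch. This is $\tilde O(n\Delta)$ bits with high probability. To evaluate $o_j(e)$, we enumerate the cuts in the family, count each pattern at its first occurrence, and recompute its weight from these records. The counters are multiples of $1/J$ and take $O(\log n)$ bits each. The tree and the minima are found by exhaustive search.

It remains to store the random choices that retain edges. Let $\lambda_e$ be the connectivity between the endpoints of $e$. Since $\sum_e1/\lambda_e\le n-1$ (see [3]), a sample has expected size at most $\mu=2n\Delta$. We apply $K$-wise independent hash functions to the edge names, with $K=20\mu$. By inclusion–exclusion truncated at order $K$, this changes the distribution of a sample by $O((2\mu)^K/K!)$ in total variation, which is negligible. This much independence also suffices for the tail bound used in recovering the samples. The hash functions take $\tilde O(n\Delta)$ bits, so the total space is $\tilde O(pn\Delta)=\tilde O(nD)$. □

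## 4 Conclusions

For weighted graphs, each pass takes the exponent of $1/\epsilon$ one step along the sequence $2,4/3,8/7,\dots$ For simple graphs, the space needed for exact connectivity falls from $n^2$ to $n^{3/2\pm o(1)}$ with the second pass and stays there for $o(\sqrt{\log n})$ passes.

We do not know whether the space bound of Theorem 3 can be achieved in polynomial time for $p\ge2$. For simple graphs with $\epsilon$ much larger than $n^{-1/2}$, our bounds also leave a gap between the exponents $1$ and $2^p/(2^p-1)$.
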